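# Diagnosability of Discrete Event Systems with Degrees of Observability: A Dichotomy for Memoryless Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fuzzy discrete event system every event is observable to some degree, and Liu, Qiu, Xing and Fan raised the issue of AA-diagnosability for such systems. We read a degree as the probability that an occurrence is reported, independently of other occurrences, and we also allow wrong reports. Each event thus has a vector of report probabilities, while the finite plant carries no probabilities. We call the plant AA-diagnosable if the error probability can be made arbitrarily small on all runs at once, with a finite delay. More specifically: (1) When the distinct nonzero vectors are linearly independent, as they are when events can be missed but not confused, we give a necessary and sufficient condition that is testable in polynomial time. For a fixed set of such vectors, every AA-diagnosable plant with $n$ states attains error $\eta$ with delay $2^{O(n^2)}\log(1/\eta)$. (2) For every fixed set of nonzero vectors that is linearly dependent and has rank at least two, AA-diagnosability is undecidable. The remaining case, rank one, is polynomial. (3) Examples show that the delay bound is optimal in general, up to the constant in the exponent, and that three vectors over two report symbols suffice for undecidability.

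## I. Introduction

A *discrete event system* (DES) moves between states as events occur, and failure diagnosis asks whether a failure event can be inferred from what the sensors report. In the theory of Sampath *et al.* [14], an event is either always seen or never seen. Many events are of neither kind: a side effect of a treatment is noticed on some occasions and missed on others. Working with the *fuzzy discrete event systems* (FDESs) of Lin and Ying [10], Liu, Qiu, Xing and Fan [12] therefore gave each event a degree of observability. They compared these degrees with thresholds and characterized the resulting notion of diagnosability. Degrees of diagnosability were introduced later [9, 11]. One issue left open in [12] is AA-diagnosability, that is, diagnosis with arbitrarily small error, which Thorsley and Teneketzis [16] had defined for stochastic DESs.

Unreliable sensors have since been studied mainly in two ways. In the first, neither the plant nor the sensor has probabilities, and the diagnoser must be right for every permitted pattern of losses and errors [3, 4, 15]. Verification is polynomial in the size of the plant, but statistical evidence cannot be used. In the second, both have known probabilities [16, 17]. There Bertrand, Haddad and Lefaucheux [1] proved that AA-diagnosability is decidable in polynomial time and that several variants are undecidable. Kiefer and Sistla [8] constructed monitors with exponentially small error. Trace refinement for Markov decision processes is also undecidable [5]. These undecidability results concern models whose hidden state moves at random.

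The model of [12] suggests a third setting. It attaches numbers to the observation of events, but it does not say how likely a doctor is to choose a treatment. We accordingly take the sensor to be random and the run to be arbitrary. Since [12] does not define AA-diagnosability for FDESs, this probabilistic reading of the degrees is a modelling choice of the present paper.

Our main result classifies all memoryless sensors in this setting. Fix a finite set $\Gamma$ of nonzero vectors of report probabilities. *If $\Gamma$ is linearly independent or has rank one, AA-diagnosability of finite plants over $\Gamma$ is decidable in polynomial time. For every other $\Gamma$ it is undecidable.* The degrees of observability of [12] fall on the polynomial side, and there it matters only which degrees are $0$ and which are $1$. To our knowledge, neither the characterization nor the undecidability was known.

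Several tools come from earlier work. The product graphs are variants of the twin plant [7, 18]. Adding up scores of blocks and applying Azuma's inequality follows [8]. Nearly unbiased estimators for a prefix of a string sent through a deletion channel were obtained by Rubinstein [13], and letter-dependent deletions were studied in [6]. We prove the version that we need by an operator argument. The undecidability proof uses the partially commutative words of Cartier and Foata [2].

Section II fixes notation and Section III defines AA-diagnosability. Section IV constructs diagnosers and treats the decidable cases. Section V proves undecidability and completes the dichotomy. Section VI contains examples, and Section VII raises some further issues.

## II. Preliminaries

A *plant* is a deterministic finite automaton $G=(Q,\Sigma,\delta,q_0)$ with a partial transition function and a set $\Sigma_f\subseteq\Sigma$ of failure events. All states are reachable, $n=|Q|$, and $\mathcal L$ is the set of strings defined at $q_0$. A string is *faulty* if it contains a failure event, and *normal* otherwise. We make two assumptions.

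(*A1*): Every state has an outgoing transition.

(*A2*): No state is reached by both a normal and a faulty string.

Assumption (A2) costs at most a doubling of $Q$, and it lets us call states normal or faulty. Cycles of unobservable events are allowed.

*Definition 1:* Let $\Delta$ be a finite set of report symbols. A *sensor* assigns to each event a *row* $a\in\mathbb R_{\ge0}^{\Delta}$ with sum at most $1$. This sum is the event's *degree of observability*. Each occurrence independently emits $z\in\Delta$ with probability $a(z)$, and emits the empty string $\epsilon$ with probability
$$\kappa_a=1-\sum_z a(z).$$
The random output of a string $s$ is $O(s)\in\Delta^*$. An event with row $0$ is *silent*.

*Definition 2:* Let $\Gamma$ be a nonempty finite set of nonzero rows. A plant with a sensor is *over $\Gamma$* if all its rows lie in $\Gamma\cup\{0\}$. The projection $\pi:\Sigma^*\to\Gamma^*$ erases silent events and replaces the others by their rows. We put $o=\min_{a\in\Gamma}(1-\kappa_a)>0$.

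The law of $O(s)$ depends only on $\pi(s)$, so we also speak of the output of a word over $\Gamma$. An infinite word $x=x_1x_2\cdots\in\Gamma^\omega$ almost surely has infinite output. Write $x_{>i}=x_{i+1}x_{i+2}\cdots$. For $\varphi:\Delta^M\to\mathbb R$, let $\bar\varphi(x)$ be the expectation of $\varphi$ on the first $M$ output symbols of $x$.

*Remark 1:* A max-min fuzzy automaton has finitely many reachable fuzzy states, so the live systems of [12] are plants. Here $n$ counts fuzzy states. For a failure type and a level, let $\Sigma_f$ consist of the events whose possibility of failure reaches that level. Take $\Delta=\Sigma$, and let $\sigma$ emit itself with probability $\widetilde\Sigma_o(\sigma)$, its degree of observability, and nothing otherwise. We call this *graded observability*. Its nonzero rows are multiples of distinct unit vectors, hence linearly independent.

## III. An Approach to Defining AA-Diagnosability

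*Definition 3:* A *diagnoser* is a map $D:\Delta^*\to\{\mathrm N,\mathrm F\}$. It has *error $\eta$ and delay $d$* if

1. $\Pr[D(O(u))=\mathrm F]\le\eta$ for every normal $u\in\mathcal L$;
2. $\Pr[D(O(st))=\mathrm N]\le\eta$ whenever $st\in\mathcal L$, $s$ is faulty and $|t|\ge d$.

The plant is *AA-diagnosable* if for every $\eta>0$ it has a diagnoser with error $\eta$ and finite delay.

Intuitively, the current verdict must be reliable whatever the plant does, except shortly after a failure. The diagnoser sees neither the number of events nor the places where reports were lost, and it may revise its verdict.

*Remark 2:* For sensors without randomness, Definition 3 is classical diagnosability [14]. In general, averaging shows that its bounds hold under every probability law on the strings concerned, provided that the string is independent of the sensor noise. It is thus a distribution-free counterpart of the notion in [16].

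## IV. Necessary and Sufficient Condition of AA-Diagnosability

### A. Construction of the Diagnosers

The *state estimate* of an output $y$ is
$$S(y)=\{\delta(q_0,s): s\in\mathcal L,\ \Pr[O(s)=y]>0\}.$$
An estimate may contain normal and faulty states forever. We therefore combine it with a statistical test.

*Definition 4:* Let $H\ge1$, and let a *score* $\varphi_y:\Delta^M\to[-H,H]$ be given for each $y\in\Delta^*$. The diagnoser $D_K$ answers $\mathrm N$ on outputs shorter than $KM$. It writes any other output as $y_0z^1\cdots z^K$ with $|z^r|=M$, puts $y_r=y_0z^1\cdots z^r$, and answers $\mathrm F$ exactly when
$$\frac1K\sum_{r=1}^K\varphi_{y_{r-1}}(z^r)>\frac12 .$$

The scores will estimate functions of the true events. To cover dependent rows as well, choose a basis $\Gamma_0\subseteq\Gamma$ of the span of $\Gamma$, and write
$$a=\sum_{b\in\Gamma_0}\mu(a,b)\,b,\qquad \mu(a,\epsilon)=1-\sum_{b\in\Gamma_0}\mu(a,b).$$
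We regard $\mu(a,e)$ as a signed weight for replacing $a$ by $e\in\Gamma_0\cup\{\epsilon\}$. Basis letters are left unchanged.

For $J\ge2$, let $\Omega_J\subseteq\Gamma^\omega$ consist of the words in which any two occurrences of letters outside $\Gamma_0$ are at distance at least $J$. For $g:\Gamma_0^\ell\to\mathbb R$ and $x\in\Omega_J$, define
$$\hat g(x)=\sum_{e_1,\dots,e_{2\ell}}\ \prod_{i=1}^{2\ell}\mu(x_i,e_i)\cdot g(\text{first $\ell$ letters of }e_1\cdots e_{2\ell}).$$
Every term of nonzero weight has at least $\ell$ letters. If $\Gamma$ is linearly independent, then $\Omega_J=\Gamma^\omega$ and $\hat g(x)=g(x_1\cdots x_\ell)$.

### B. Some Properties of the Diagnosers

*Property 1:* For $0<\eta<1$, put
$$K=\Big\lceil 64H^2\ln\frac{832MH^2}{o\eta}\Big\rceil,\qquad m_0=\lceil 4KM/o\rceil .$$
Let $x\in\Gamma^\omega$ and $m\ge0$. Call $(i,y)$ *possible* if $0\le i\le m-M$ and $x_1\cdots x_i$ can produce $y$. Apply $D_K$ to the output of $x_1\cdots x_m$.

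(a) If $\bar\varphi_y(x_{>i})\le1/4$ for all possible $(i,y)$, the answer is $\mathrm N$ with probability at least $1-\eta$.

(b) If $m\ge m_0$ and $\bar\varphi_y(x_{>i})\ge3/4$ for all possible $(i,y)$ with $i\ge m-m_0$, the answer is $\mathrm F$ with probability at least $1-\eta$.

*Proof:* Let all of $x$ emit, and fix $i$. Put $\tau_0=i$, and let $\tau_r$ be the position of the $(rM)$th emission after $i$. Let $y_r$ be the output up to $\tau_r$, and write $y_r=y_{r-1}z^r$. The $\tau_r$ are stopping times. Given the past up to $\tau_{r-1}$, the score $\varphi_{y_{r-1}}(z^r)$ therefore has mean $\bar\varphi_{y_{r-1}}(x_{>\tau_{r-1}})$. By the Azuma–Hoeffding inequality, the average of the first $K$ scores differs from the average of these means by $1/4$ or more with probability at most $2e^{-K/(32H^2)}$.

Exclude this event for every $i$ with $\max(0,m-m_0)\le i\le m$. If $m\ge m_0$, also exclude the event that positions $m-m_0+1,\dots,m$ emit fewer than $KM$ symbols. Chernoff's bound gives it probability at most $e^{-KM/2}$. The total excluded probability is at most
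$$(2m_0+3)e^{-K/(32H^2)}\le\frac{13KM}{o}e^{-K/(32H^2)}\le\frac{832MH^2}{o}e^{-K/(64H^2)}\le\eta .$$

Consider a remaining outcome. If the output of $x_1\cdots x_m$ is shorter than $KM$, then $m<m_0$ and the answer is $\mathrm N$. Otherwise, for some $i$ in the above range, positions $i+1,\dots,m$ emit exactly $KM$ symbols. The blocks belonging to this $i$ are those used by $D_K$, and each $(\tau_{r-1},y_{r-1})$ with $1\le r\le K$ is possible. Both claims follow. ∎

The next property says that losses can be undone in expectation.

*Property 2:* There is $J\ge2$, depending only on $\Gamma$, with the following property. For every $\gamma>0$, $\ell\ge1$ and $g:\Gamma_0^\ell\to[-1,1]$, there are $M\ge\ell$ and $\varphi:\Delta^M\to\mathbb R$ such that
$$|\bar\varphi(x)-\hat g(x)|\le\gamma\qquad(x\in\Omega_J).$$
Moreover $M=O(\ell)$ and $\max|\varphi|\le2^{O(\ell)}$, with constants depending only on $\Gamma$ and $\gamma$.

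*Proof:* Let $C_0=\max_a\sum_e|\mu(a,e)|$. Choose $j\ge1$ with $C_0(1-o)^j\le1/2$, and put $J=2j$. On the bounded complex functions on $\Omega_J$, with the supremum norm, define
$$(T_af)(x)=\mathbf 1[x_1=a]\,f(x_{>1}).$$

(1) *Operators for the output.* The operator $A=\sum_a\kappa_aT_a$ has norm at most $1-o$. Put
$$R_z=(I-A)^{-1}\sum_a a(z)T_a .$$
Expanding the inverse shows that $(R_{z_1}\cdots R_{z_r}\mathbf 1)(x)$ is the probability that the output of $x$ begins with $z_1\cdots z_r$. Consider a real noncommutative polynomial in the $R_z$, of degree at most $M$, whose absolute coefficients sum to at most $H$. Applied to $\mathbf 1$, it gives $\bar\varphi$ for some $\varphi:\Delta^M\to[-H,H]$.

(2) *Operators for the input.* Put $T'_e=\sum_a\mu(a,e)T_a$. Letters outside $\Gamma_0$ are never adjacent, so $(T'_\epsilon)^2=0$. For $b\in\Gamma_0$, let
$$V_b=(I+T'_\epsilon)T'_b=(I-T'_\epsilon)^{-1}T'_b .$$
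Since $\sum_e\mu(a,e)=1$, we have
$$\hat g=\sum_{v\in\Gamma_0^\ell}g(v)\,V_{v_1}\cdots V_{v_\ell}\mathbf 1. \tag{1}$$

Let $A'=\sum_b\kappa_bV_b$. The identity $\kappa_a=\mu(a,\epsilon)+\sum_b\mu(a,b)\kappa_b$ gives $I-A=(I-T'_\epsilon)(I-A')$. Hence $B=(I-A')^{-1}$ exists, and
$$R_z=\sum_{b\in\Gamma_0}b(z)\,BV_b .$$
As $\Gamma_0$ is linearly independent, each $U_b=BV_b$ is a real linear combination of the $R_z$. So $B=I+\sum_b\kappa_bU_b$ is a polynomial of degree at most one in the $R_z$.

(3) *Inverting $B$.* The value $((A')^jf)(x)$ is a sum over replacements of initial segments of $x$ that produce $j$ basis letters. It involves at most $2j$ letters of $x$, of which at most one is outside $\Gamma_0$. Each letter produced contributes a factor $\kappa_b\le1-o$. Thus $\|(A')^j\|\le C_0(1-o)^j\le1/2$.

Put $\zeta=1-2^{-1/j}$ and $Z=I-\zeta B$. Every $\lambda$ in the spectrum of $A'$ has $\operatorname{Re}(1-\lambda)\ge\zeta$, and therefore $|1-\zeta/(1-\lambda)|<1$. By the spectral mapping theorem and the spectral radius formula, $\|Z^i\|\le C_1\rho^i$ for some $C_1$ and $0<\rho<1$. Consequently
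$$V_b=B^{-1}U_b=\zeta\sum_{i\ge0}Z^iU_b .$$

Substitute this in (1). For an integer $c$, keep the terms in which the total power of $Z$ is at most $c\ell$. For constants $C_2,C_3$ depending only on $\Gamma$, the error is at most
$$C_2^\ell\sum_{i_1+\dots+i_\ell>c\ell}\rho^{\,i_1+\dots+i_\ell}\le\big(C_3\rho^{c/2}\big)^\ell .$$
This is at most $\gamma$ for some $c$ independent of $\ell$. At most $|\Gamma_0|^\ell2^{(c+1)\ell}$ terms are kept. Each is a product of at most $M=(c+1)\ell$ fixed polynomials of degree at most one, with a coefficient in $[-1,1]$. Step (1) now gives $\varphi$. ∎

### C. Necessary and Sufficient Condition

*Definition 5:* A pair $(q,q')$, with $q$ faulty and $q'$ normal, is *confusable* if $q,q'\in S(y)$ for some $y$. It is *indeterminate* if, in addition, there are strings $t\ne\epsilon$ and $t'$ with
$$\delta(q,t)=q,\qquad\delta(q',t')=q',\qquad\pi(t)=\pi(t').$$

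Intuitively, losses and wrong reports may be used to reach the pair. On the two cycles, however, the rows must agree exactly.

*Theorem 1:* Let $\Gamma$ be linearly independent. A plant over $\Gamma$ is AA-diagnosable if and only if it has no indeterminate pair. This condition can be tested in polynomial time. When it holds, every error $\eta\le1/2$ is attained with delay $2^{O(n^2)}\log(1/\eta)$, the constant depending only on $\Gamma$.

*Proof: Necessity:* This part holds for every $\Gamma$. Let $(q,q')$ be indeterminate. Choose strings $s,s'$ leading to $q,q'$ that both produce some $y$ with probability at least $\gamma>0$. Suppose that $D$ has error $\eta$ and delay $d$. Then
$$\Pr[D(y\,O(t^d))=\mathrm N]\le\eta/\gamma,\qquad \Pr[D(y\,O(t'^d))=\mathrm F]\le\eta/\gamma .$$
The outputs $O(t^d)$ and $O(t'^d)$ have the same law, so these probabilities sum to $1$. Hence $\eta\ge\gamma/2$.

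*Sufficiency:* Assume that there is no indeterminate pair, and put $\ell=n^2$. We first note two facts.

(1) If $(q,q')$ is confusable, then no word of $\Gamma^\ell$ is both the projection of a string from $q$ and the projection of a failure-free string from $q'$. Otherwise, cut both strings after each nonsilent event. This gives $\ell+1$ pairs of states, counting $(q,q')$. All are confusable, since equal rows can emit equal symbols. Two of them coincide, and that pair is indeterminate.

(2) If $n$ consecutive silent events occur after a failure, then all subsequent estimates contain only faulty states. Indeed, the run visits a faulty state $q$ on a silent cycle. Let $y$ be the output up to that point. A normal $q'\in S(y)$ would give an indeterminate pair with $t'=\epsilon$. So no normal string can produce $y$, and hence none can produce an extension of $y$.

For $v\in\Gamma^\ell$, let $g_y(v)=1$ if $v$ is the projection of a string from a faulty state of $S(y)$, and $g_y(v)=0$ otherwise. Property 2, with $\gamma=1/4$, gives scores $\varphi_y$ with a common $M=O(n^2)$, $M\ge\ell$, and $H=2^{O(n^2)}$. Choose $K$ and $m_0$ as in Property 1. Let $D$ answer $\mathrm F$ exactly when the estimate has no normal state or $D_K$ answers $\mathrm F$.

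Let $u$ be normal. Its estimate always contains a normal state. Extend $\pi(u)=x_1\cdots x_m$ arbitrarily to $x\in\Gamma^\omega$. For a possible $(i,y)$, the state after the $i$th nonsilent event of $u$ (the state $q_0$ if $i=0$) is normal and lies in $S(y)$. Since $i+\ell\le m$, fact (1) gives $g_y(x_{i+1}\cdots x_{i+\ell})=0$. Property 1(a) bounds the error by $\eta$.

Now let $st\in\mathcal L$, with $s$ faulty and $|t|\ge n(m_0+1)$. If $t$ has $n$ consecutive silent events, $D$ is correct by fact (2). Otherwise $t$ has at least $m_0+1$ nonsilent events. Extend $\pi(st)=x_1\cdots x_m$ as before. For a possible $(i,y)$ with $i\ge m-m_0$, the state after the $i$th nonsilent event is faulty and lies in $S(y)$. Thus $g_y(x_{i+1}\cdots x_{i+\ell})=1$, and Property 1(b) applies. The delay $n(m_0+1)$ has the stated order.

*Testing the condition:* We use two graphs on pairs of states. In the first, either one component executes an event of degree less than $1$, or both execute events whose rows share a positive coordinate. The confusable pairs are the faulty-normal pairs reachable from $(q_0,q_0)$.

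In the second graph, either one component executes a silent event, or both execute events with the same nonzero row. A confusable pair is indeterminate exactly when its strongly connected component contains an edge executing an event in the first component. Both graphs have polynomial size. ∎

*Remark 3:* Under graded observability, Definition 5 depends only on which events have degree $0$ and which have degree $1$. The other values affect the delay but not AA-diagnosability.

*Theorem 2:* Let $\Gamma$ have rank one. A plant over $\Gamma$ is AA-diagnosable if and only if

(i) no confusable pair has its faulty state on a silent cycle, and

(ii) cycles containing a nonsilent event do not occur both among the normal states and among the faulty states.

These conditions can be tested in polynomial time.

*Proof: Necessity:* A violation of (i) gives an indeterminate pair. Suppose that (ii) fails and that $D$ has error $\eta$ and finite delay. All rows are proportional, so an output of given length $j$ consists of independent symbols with a fixed law. Let $f(j)$ be the probability that $D$ answers $\mathrm F$ on it.

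Follow a normal run with infinitely many nonsilent events, and let $j_m$ be the output length after $m$ of them. Then $\sum_{m=0}^{r}\mathbb E f(j_m)\le\eta(r+1)$. The sequence $j_m$ skips no integer, and for large $r$ we have $j_r\ge or/2$ with probability at least $1/2$. Hence
$$\sum_{j\le or/2}f(j)\le2\eta(r+1).$$
A faulty run similarly gives $\sum_{j\le or/2}(1-f(j))\le2\eta r+O(1)$. Adding the two bounds and letting $r\to\infty$ yields $\eta\ge o/8$.

*Sufficiency:* Answer $\mathrm F$ exactly when the estimate has no normal state. There are no false alarms. By (i), fact (2) above still holds. So consider a long continuation $t$ of a faulty string without $n$ consecutive silent events. It has at least $\lfloor|t|/n\rfloor$ nonsilent events, and therefore traverses a faulty cycle containing one. By (ii), normal outputs are then shorter than $n$. The probability that $t$ emits fewer than $n$ symbols tends to zero uniformly as $|t|\to\infty$.

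Confusable pairs are found as in Theorem 1, and the cycles by a graph search. ∎

## V. Undecidability for Dependent Sensors

Throughout this section, $\Gamma$ is fixed, linearly dependent, and of rank at least two. From a deterministic Turing machine $\mathfrak M$, started on a blank tape, we build a plant that is AA-diagnosable exactly when $\mathfrak M$ halts.

The strings of the plant describe configurations of a bipartite network. Normal strings force the set of described configurations to be closed under updates on one side, and faulty strings do so on the other. A distribution common to both must be closed under all updates. This will be impossible exactly when the network can reach a forbidden halting letter.

### A. Construction of the Plant

We need a simulation of $\mathfrak M$ that can be restarted from any configuration. Cells are arranged in a row or a ring. A *rule* $(l,s,r\to s')$ changes a cell from $s$ to $s'$ when its neighbours hold $l$ and $r$. In addition, any cell may be *erased* to $\bot$ at any time.

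*Property 3:* From $\mathfrak M$ one can compute an alphabet $\Theta$ containing $\bot$ and a letter $h$, and a finite set of rules, such that:

(a) if $\mathfrak M$ halts, then $h$ can be produced from every sufficiently long row of $\bot$'s without changing the end cells;

(b) otherwise, $h$ cannot be produced from any ring of at least four $\bot$'s.

*Proof:* We may assume that $\mathfrak M$ has a one-way infinite tape and never leaves it. Introduce markers $\vdash$ and $\dashv$. The *growth rules* are
$$(\bot,\bot,\bot\to\ \vdash),\qquad(\vdash,\bot,\bot\to\ \dashv),\qquad(\dashv,\bot,\bot\to\ \dashv).$$
The following *working rules* apply only when neither neighbour is $\bot$.

- A $\dashv$ followed by $\dashv$ becomes the initial head on a blank tape letter if its left neighbour is $\vdash$. It becomes a blank tape letter if its left neighbour is not a marker.
- A step of $\mathfrak M$ takes four changes. The head cell writes its letter and marks itself as departing, recording the new state and direction. The plain tape cell in that direction marks itself as arriving, recording the same data. The departing cell sees this and becomes plain. The arriving cell sees that and becomes the head.
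- A head in the halting state becomes $h$.

Call a word *genuine* if working rules derive it from $\vdash\dashv^{\,j}$ for some $j\ge1$. It has the form $\vdash w\dashv^{\,i}$ with $i\ge1$, where $w$ is empty or is a configuration of the run of $\mathfrak M$, possibly in the middle of a step. Some genuine word contains $h$ if and only if $\mathfrak M$ halts. This proves (a).

For (b), we show that the ring always contains a $\bot$ and that each maximal $\bot$-free segment is a factor of a genuine word. Erasures and working rules preserve this. A growth rule leaves a $\bot$ on its right, so it never joins two segments. It creates $\vdash$ or $\vdash\dashv$, or it appends $\dashv$ to a segment ending in $\dashv$. Appending $\dashv$ to a genuine word gives a genuine word, so the invariant is again preserved. ∎

*The network.* Column $i$ has a cell $c_i$ and two clock nodes $u_i,v_i$. The edges are $c_ic_{i+1}$, $c_iu_i$ and $u_iv_i$. Columns are indexed by $\mathbb Z$ or by a ring of even length. The graph has maximum degree three and is bipartite. Its side $P_0$ consists of $c_i,v_i$ for even $i$ and $u_i$ for odd $i$. The other side is $P_1$.

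Nodes take values in a finite vector space $\mathbb S$ over $\mathbb F_2$. We choose it large enough that $\Theta\subseteq\mathbb S$, with $\bot=0$, and that $\mathbb S$ maps onto the set of *instructions*, namely the rules and "erase". Fix a cyclic order on $\mathbb S$. The *updates* are as follows.

- Node $u_i$ copies the value of $v_i$.
- Node $v_i$ takes the successor of the value of $u_i$.
- Cell $c_i$ executes the instruction named by $u_i$, if it is applicable.

Each update is idempotent: repeating it has no effect unless a neighbour has changed. Updating $v_i$ and $u_i$ alternately makes $u_i$ name any desired instruction.

*The dependence.* For $a\in\Gamma\cup\{\epsilon\}$, let $W_a$ be its output law on $\Delta\cup\{\epsilon\}$. Thus $W_\epsilon$ is the point mass at $\epsilon$. These laws are distinct. They are linearly dependent, because $\sum_a\lambda_aa=0$ implies $\sum_a\lambda_aW_a=(\sum_a\lambda_a)W_\epsilon$.

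A minimal dependent subset has a unique relation up to scaling. Separating its signs and comparing total masses gives
$$\sum_{a\in Y}\alpha_aW_a=\sum_{a\in Y_*}\alpha'_aW_a, \tag{2}$$
where $Y,Y_*$ are disjoint and $\alpha,\alpha'$ are strictly positive probability vectors. One side, say $Y$, has at least two elements. Choose $a^\circ\in Y$ and put
$$Y_1=\{a^\circ\},\qquad Y_0=Y\setminus Y_1,\qquad p=\alpha_{a^\circ}\in(0,1).$$
Because (2) is the only relation among these laws, there is a linear functional $\Lambda$ on $\mathbb R^{\Delta\cup\{\epsilon\}}$ with
$$\Lambda(W_a)=0,\ 1,\ p\quad\text{for }a\in Y_0,\ Y_1,\ Y_*,\text{ respectively.} \tag{3}$$

*Patterns.* Fix an integer $k$ with $k\min\{p/(1-p),(1-p)/p\}\ge32$. Each node has *bits* $\beta_s$, for $s\in\mathbb S\setminus\{0\}$, and its value is $\sum_s\beta_ss$. An update from $s$ to $s'\ne s$ flips the single bit $\beta_{s+s'}$. Each bit is written as the majority of $2k-1$ binary *digits*. The digits of a node form its *field*. Fields are written column by column, in a fixed order.

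A *pattern* $\xi$ is a word over $\{0,1,*\}$. Its *completions* are obtained by replacing the stars with digits. For finite $\xi$, let $\nu_\xi$ be the law under which each star independently becomes $1$ with probability $p$ and $0$ otherwise.

*Definition 6:* For $j\in\{0,1\}$, a pattern on the network indexed by $\mathbb Z$ is *$j$-admissible* if

1. fields of nodes outside $P_j$ contain no stars, and no cell outside $P_j$ has value $h$;
2. for each node in $P_j$, the set of values of the completions of its field is closed under its update.

Condition 2 is meaningful because all neighbours have definite values by condition 1. Let $X_j$ be the set of restrictions of $j$-admissible patterns to columns $0,1,2,\dots$. It is nonempty: put stars on $P_j$ and zeros elsewhere. It is also closed under removing the first two columns. The conditions are local and periodic, so a finite automaton for the prefixes of $X_j$ can be computed.

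*The plant.* Choose distinct $b,b'\in\Gamma_0$, which is possible because the rank is at least two. Let $J$ be as in Property 2, and let $\Pi$ be the number of digits in two columns. Define separators
$$\#_i=b\,(b')^{\,J+(i\bmod\Pi)}\,b .$$
An *encoding* of $\xi_0\xi_1\cdots$ is a word $\#_0a_0\#_1a_1\cdots$ with $a_i\in Y_{\xi_i}$. We call the $a_i$ *slots*; a slot may be empty. Infinite encodings belong to $\Omega_J$.

*Definition 7:* The plant $G_{\mathfrak M}$ has one event for each row of $\Gamma$, and a silent failure event $f$. Its normal strings are the prefixes of encodings of words of $X_0$. Its faulty strings consist of $f$ followed by a prefix of an encoding of a word of $X_1$.

This language is regular, prefix-closed and live. The construction uses only finitely many discrete constants determined by $\Gamma$. Hence $G_{\mathfrak M}$ is computable from $\mathfrak M$, even if $\Gamma$ has irrational entries.

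### B. Some Properties of the Patterns

Let $\mathcal C_j(L)$ be the convex hull of the laws $\nu_\xi$, where $\xi$ ranges over the $L$-column prefixes of $X_j$.

*Property 4:* If $\mathfrak M$ halts, then $\mathcal C_0(L)\cap\mathcal C_1(L)=\emptyset$ for some $L$.

*Proof:* Take $L$ as in Property 3(a), and suppose that $\lambda$ lies in both sets. For each $j$, every word in the support of $\lambda$ completes some prefix $\xi$ of $X_j$ that has positive weight in $\lambda$. All completions of that $\xi$ are in the support.

Each cell is outside one of the two sides, so no word in the support has a cell with value $h$. Each node is inside one of the sides, so the set of value assignments occurring in the support is closed under updating any clock node or any of $c_1,\dots,c_{L-2}$.

Start from such an assignment. Using the clocks to select instructions, erase $c_1,\dots,c_{L-2}$. If $L$ is large enough, Property 3(a) applies to this row and produces $h$, a contradiction. ∎

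*Property 5:* If $\mathfrak M$ does not halt, then $\mathcal C_0(L)\cap\mathcal C_1(L)\neq\emptyset$ for every even $L\ge4$.

*Proof:* Put $\theta=1/32$. The proof has three steps.

(1) *Flipping a bit with small weight.* Let $\upsilon_i$ be the uniform law on binary words of length $2k-1$ with $i$ ones. Let $F_0$ be the average of $\nu_\xi$ over the rearrangements $\xi$ of $*^k0^{k-1}$, divided by $p^k$. Let $F_1$ be the corresponding average for $*^k1^{k-1}$, divided by $(1-p)^k$. The binomial formula gives
$$F_0=E_0+\upsilon_k,\qquad F_1=E_1+\upsilon_{k-1},$$
where $E_\beta$ is a nonnegative measure on words of majority $\beta$, and
$$E_0\ge k\tfrac{1-p}{p}\,\upsilon_{k-1}\ge32\,\upsilon_{k-1},\qquad E_1\ge k\tfrac{p}{1-p}\,\upsilon_k\ge32\,\upsilon_k .$$
In the identities
$$E_0+\theta E_1=F_0+(\theta E_1-\upsilon_k),\qquad E_1+\theta E_0=F_1+(\theta E_0-\upsilon_{k-1}),$$
the bracketed measures are therefore nonnegative. So $E_\beta+\theta E_{1-\beta}$ is a nonnegative combination of laws $\nu_\xi$ in which *every $\xi$ has a completion of majority $1-\beta$*.

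(2) *Summing over histories.* Use the ring of $L$ columns, with all bits initially zero. A node is *active* if its update would change its value. An *execution* is a finite sequence of nodes, each active when its turn to update comes. A *history* is a class of executions under swapping consecutive distinct nonadjacent nodes. Such swaps preserve both validity and the final bits.

For a history $\omega$, let $E(\omega)$ be the product of the measures $E_\beta$ over all final bits. Define
$$\lambda=\sum_\omega\theta^{|\omega|}E(\omega). \tag{4}$$

To check convergence, give each update the level one greater than the largest level of an earlier update at the same or an adjacent node. If there is no such update, give it level one. Sorting by level uses only allowed swaps, so the node sets $I_1,I_2,\dots$ of the levels determine the history. This is the normal form of [2]. The set $I_1$ is specified by $3L$ binary choices. Each $I_{i+1}$ lies in the closed neighbourhood of $I_i$, so it is specified by at most $4|I_i|$ further choices. There are thus at most $2^{3L}16^r$ histories of length $r$. Since $E(\omega)$ takes finitely many values, $\lambda$ is a finite nonzero measure.

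(3) *Factoring the sum along either side.* Fix $j$. Call a node *final* in $\omega$ if it occurs and no neighbour occurs after its last occurrence. Let $I$ be the set of final nodes in $P_j$. Their last occurrences can be moved to the end, giving $\omega=\omega'I$.

The history $\omega'$ has no final node in $P_j$. Such a node outside $I$ would be final in $\omega$, since nodes of $P_j$ are nonadjacent. Such a node in $I$ would change twice with no change of a neighbour in between, contrary to idempotence.

Conversely, let $\omega'$ have no final node in $P_j$, and let $I$ be any set of nodes of $P_j$ that are active after $\omega'$. Then $\omega'I$ is a history whose final nodes in $P_j$ are exactly $I$. Deleting their last occurrences recovers $\omega'$. The correspondence is therefore bijective, and
$$\lambda=\sum_{\omega'}\theta^{|\omega'|}\sum_I\theta^{|I|}E(\omega'I).$$

The inner sum is a product measure. It is obtained from $E(\omega')$ by replacing, at each active node of $P_j$, the factor $E_\beta$ of the bit about to flip with $E_\beta+\theta E_{1-\beta}$. Expand these factors by step (1), and expand the others into point masses. This gives a nonnegative combination of laws $\nu_\xi$, whose patterns have the following properties.

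- Nodes outside $P_j$ have no stars and hold their values after $\omega'$. By Property 3(b), no cell among them holds $h$.
- An inactive node of $P_j$ has one possible value, which its update fixes.
- An active node of $P_j$, about to change from $s$ to $s'$, has value set $\{s,s'\}$ or $\{s'\}$. Both are closed under its update.

The periodic repetition of each such $\xi$ is $j$-admissible. Hence $\lambda$, once normalized, belongs to $\mathcal C_j(L)$. The measure (4) does not depend on $j$, which completes the proof. ∎

### C. The Dichotomy

*Theorem 3:* Let $\Gamma$ be linearly dependent and of rank at least two. If $\mathfrak M$ halts, then $G_{\mathfrak M}$ is AA-diagnosable. If $\mathfrak M$ does not halt, then $G_{\mathfrak M}$ has no diagnoser with error less than $1/2$ and finite delay.

*Proof: The machine does not halt.* Take a large even $L$. By Property 5, there are random $L$-column prefixes of $X_0$ and $X_1$ whose random completions have the same law. Encode each by filling the slots independently. Use $a^\circ$ for a digit $1$, the law $\alpha$ conditioned on $Y_0$ for a digit $0$, and $\alpha'$ for a star.

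By (2), the output law of a star's slot is $p$ times that of a $1$ plus $1-p$ times that of a $0$. The output law of the encoding therefore depends only on the law of the completion. We obtain a random normal string and a random faulty string, with at least $L$ events after $f$, whose outputs have the same law. The two average error probabilities of any diagnoser sum to $1$. As $L$ is arbitrary, the claim follows.

*The machine halts.* Take $L$ from Property 4, and let $r$ be the number of digits in $L$ columns. Disjoint polytopes are strictly separated by an affine function. Hence some $\psi:\{0,1\}^r\to\mathbb R$ has expectation at most $0$ throughout $\mathcal C_0(L)$ and at least $1$ throughout $\mathcal C_1(L)$. Let $\Psi:\mathbb R^r\to\mathbb R$ be its extension that is affine in each variable.

For a large $\ell$, define $g:\Gamma_0^\ell\to\mathbb R$ as follows. If the first occurrence of $\#_0$ in $v$ begins a factor
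$$\#_0e_0\#_1e_1\cdots e_{r-1}\#_r,\qquad e_i\in\Gamma_0\cup\{\epsilon\},$$
put $g(v)=\Psi(\Lambda(W_{e_0}),\dots,\Lambda(W_{e_{r-1}}))$. Otherwise put $g(v)=0$. The parsing is unique, because a slot creates a run of $b'$ of length at most one, whereas separators have runs of length at least two.

Let $x$ be any suffix of an encoding of a word of $X_j$. The signed replacements defining $\hat g(x)$ affect only slots. They neither create nor destroy separators. Choose $\ell$, independently of $x$, so that the first complete $\#_0$ and the following $r$ slots and separators always lie within the first $\ell$ letters. Let $a_0,\dots,a_{r-1}$ be these slots in $x$. Empty slots stay empty, and for $a\in\Gamma$ we have
$$\sum_e\mu(a,e)=1,\qquad\sum_e\mu(a,e)W_e=W_a .$$
Since $\Psi$ is affine in each variable, it follows that
$$\hat g(x)=\Psi\big(\Lambda(W_{a_0}),\dots,\Lambda(W_{a_{r-1}})\big).$$
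By (3), this is the expectation of $\psi$ under $\nu_\xi$, where $\xi$ is the pattern encoded by these slots. That pattern starts at an even column, so it is an $L$-column prefix of $X_j$. Thus $\hat g(x)\le0$ if $j=0$, and $\hat g(x)\ge1$ if $j=1$.

Apply Property 2 to a rescaling of $g$ to obtain $\varphi$ with $|\bar\varphi-\hat g|\le1/4$ on $\Omega_J$. Use $\varphi_y=\varphi$ for all $y$. The projection of each string of the plant extends to an infinite encoding of the same kind. Property 1 therefore gives, for every $\eta$, a diagnoser with error $\eta$ and delay $m_0$. ∎

*Theorem 4:* Fix a nonempty finite set $\Gamma$ of nonzero rows. AA-diagnosability of plants over $\Gamma$ is decidable in polynomial time if $\Gamma$ is linearly independent or has rank one. It is undecidable otherwise.

*Proof:* Theorems 1 and 2 give the algorithms. Theorem 3 reduces the halting problem to each remaining case. ∎

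## VI. Examples of AA-Diagnosability

*Example 1.* Suppose that normal operation repeats $\alpha\beta$. After any repetition a silent failure may occur, and the plant then repeats $\alpha\alpha\beta\beta$. Use graded observability with degree $1/2$ for both events. Every finite output is possible in normal operation, so no observation proves a failure. The two modes also have the same letter frequencies. Nevertheless, no normal cycle and faulty cycle carry the same word, so the plant is AA-diagnosable by Theorem 1.

*Example 2.* Consider the treatment model in Example 2 of [12] at failure level $0.3$, so that $\Sigma_f=\{\gamma\}$. Its normal cycle repeats $\alpha$ and its faulty cycle repeats $\alpha\beta\gamma$. It is AA-diagnosable for all positive degrees of observability.

In Example 3 of [12], at level $0.4$, we have $\Sigma_f=\{\tau\}$. The pair $(q_5,q_1)$ is confusable whenever $\tau$ has degree less than $1$, and both states carry the cycle $\beta\gamma\alpha$. That system is therefore not AA-diagnosable.

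*Example 3.* We show that the delay in Theorem 1 is optimal in general, up to the constant in the exponent. Use graded observability with four events $a_0,a_1,b,\#$ of degree $1/2$, and put $A=\{a_0,a_1\}$. Fix $k\ge1$.

A *normal block* is a word of $(A^kb)^*\#$ with an even number of $a_1$'s. A *faulty block* is a word of $(A^*b)^k\#$ with an odd number of $a_1$'s. The plant either generates normal blocks, or fails silently at the start and generates faulty blocks. It needs $n=O(k)$ states.

There is no silent cycle. Suppose that a normal cycle and a faulty cycle carry the same nonempty word. If it contains $\#$, its square contains a complete block that has both parities. If it does not, the faulty cycle cannot contain $b$, while the normal cycle must. So the plant is AA-diagnosable.

Suppose that a diagnoser has error $\eta\le1/4$ and delay $d$. In each mode, choose $d$ independent blocks uniformly from the words of $(A^kb)^k\#$ with the required parity. Use the same loss positions in both modes. If every block loses a letter of $A$, the surviving letters of $A$ are uniform in both modes, and the output laws agree. Hence
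$$2\eta\ge(1-2^{-k^2})^d\ge\exp(-2^{1-k^2}d).$$
It follows that
$$d\ge2^{k^2-1}\ln\frac1{2\eta}=2^{\Omega(n^2)}\log\frac1\eta .$$

*Example 4.* Let $|\Delta|=2$. By Theorem 4, AA-diagnosability is undecidable over each of
$$\{(1,0),\,(0,1),\,(\tfrac12,\tfrac12)\}\qquad\text{and}\qquad\{(1,0),\,(0,1),\,(\tfrac12,0)\}.$$
In the first set, two events are reported correctly and the third is reported as a fair coin. In the second, two events show the same symptom with different degrees of observability, and the remaining event shows another symptom. Every set of at most two rows is on the polynomial side, so three is the least possible number.

## VII. Concluding Remarks

We studied the diagnosis of arbitrary runs of a finite plant through a random memoryless sensor. With linearly independent rows, sensor noise can hide a finite difference between two runs, but it cannot hide a recurring one. This gives a polynomial test, and settles the AA-diagnosability issue of [12] when degrees are read as probabilities. In rank at least two, any linear dependence among distinct nonzero rows makes the problem undecidable.

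Some issues remain. Our diagnosers use the numerical degrees, although the test for graded observability does not, and it is natural to ask when one diagnoser serves a whole interval of degrees. We also assumed that the run does not react to the sensor's reports. Plants with such feedback, and sensors with memory, are not covered by Theorem 4.
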